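\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cT{{\mathcal T}}
\def\pr{\operatorname{pr}}
\def\Cov{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Cancelling the Hessian in Stochastic Gradient Descent:\\
Confidence Regions Valid at Every Condition Number\\ via Balanced Batch Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a batch means confidence region that uses only the iterates of one stochastic gradient descent run and does not need the run to have converged.
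The construction cancels the Hessian and the starting point along with the covariance matrix.
For a quadratic objective with Gaussian noise, its coverage is exactly nominal in finite samples.
For i.i.d.\ additive noise with four moments, its coverage error after $T$ iterations is $O(T^{-1/2})$, with a constant that does not depend on the Hessian, the noise covariance or the starting point.
For least squares regression it is asymptotically exact uniformly over the condition number.
Whenever the usual functional central limit theorem holds, the region can be made arbitrarily close to the ellipsoid based on the true covariance matrix.
We also find the run length at which uniformly valid regions can first be bounded, and show that our region attains it.
\end{abstract}

\section{Introduction}

A stochastic gradient descent (SGD) estimate is most useful when it comes with a statement of its accuracy, and ideally that statement is computed from the same run.
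Available approaches include covariance estimation \cite{Chen,ZCW,Wei}, cancellation methods \cite{ZD,Lee,SS} and the multiplier bootstrap \cite{Shesh,Butyrin}.
Their guarantees apply once the number of iterations passes a threshold that depends on the unknown curvature of the objective.
This paper gives a cancellation method whose validity, for quadratic objectives, involves no such threshold.

Let $x^*$ minimize $H:\R^d\to\R$, and let
\begin{equation}\label{eq:sgd}
X_t=X_{t-1}-\gamma_tg_t,
\end{equation}
where $g_t$ is a stochastic gradient of $H$ at $X_{t-1}$.
Write $\Delta_t=X_t-x^*$ and $A=\nabla^2H(x^*)$, and let $U$ be the covariance of the stochastic gradient at $x^*$.
Under regularity conditions, the average of $T$ iterates is approximately $N(x^*,\Sigma/T)$ with $\Sigma=A^{-1}UA^{-1}$ \cite{PJ}.
Zhu and Dong \cite{ZD} cut the path into $m>d$ batches and formed a Hotelling-type statistic from the batch means.
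A functional central limit theorem (FCLT) then shows that $\Sigma$ cancels in the limit.

Before the limit, $A$ does not cancel.
If $\lambda$ is its smallest eigenvalue, both the initial error and the dependence between iterates decay like $\exp(-\lambda\sum_t\gamma_t)$.
Zhu and Dong chose batch sizes to reduce this dependence and advised discarding early iterates, but they still reported substantial under-coverage in short runs.
Tuning cannot remove the problem: Theorem \ref{th:threshold} shows that, at every $T$, their region has worst-case coverage zero over quadratic objectives with Gaussian noise.
For prediction error in least squares, bounds that are free of $\lambda$ have been known since Bach and Moulines \cite{BM}.
We ask for the same in inference, without giving up the size of the region.

Our approach is to regress the dependence out of the batch means.
Each batch contributes a weighted sum of its iterates and three further weighted sums that act as covariates.
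If the weights of all batches agree in three computable numbers, then in the Gaussian model the batches obey a classical multivariate linear model exactly, whatever $A$ and $U$ are.
The closest earlier idea is the two-sided autoregression of Ogawara \cite{Ogawara}, Hannan \cite{Hannan} and Dufour and Torr\`es \cite{DT}.
They obtain exact tests in Gaussian autoregressions with constant coefficients by regressing alternate observations on their neighbours.
That is the case of our regression in which the step size is constant and each batch is one iterate.
Decreasing step sizes make the coefficients and the error covariance of that regression vary with time, in a way that depends on the unknown $A$.
Balancing the weights removes this variation.

We prove four results.
Theorem \ref{th:exact} gives an exact $F$ pivot, available for every constant or strictly decreasing step size sequence once $T$ is a fixed multiple of $d$.
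Theorem \ref{th:uniform} drops the Gaussian assumption and bounds the coverage error with a constant that is the same for all problems.
Theorem \ref{th:size} shows that this costs arbitrarily little in size when the FCLT holds.
Theorem \ref{th:threshold} shows that the region reaches oracle size as soon as any uniformly valid region can be bounded with probability tending to one.
We know of no earlier method based on the SGD path with either of the first two properties.

\section{Balanced batch means method}\label{sec:method}

The step sizes are positive and deterministic.
We use the iterates $X_{t_0},\dots,X_T$ for some $t_0\ge0$, and put $n=T-t_0$.
For a scalar or vector sequence $y$ and a scalar sequence $z$, define
\[
(Ly)_t=y_{t-1},\qquad (Dy)_t=\frac{y_{t-1}-y_t}{\gamma_t},\qquad \ip zy=\sum_{t=t_0+1}^Tz_ty_t .
\]
Thus $DX$ is the sequence of stochastic gradients.
A batch is specified by a scalar weight sequence $\phi$ supported in $[t_0+2,T-2]$.
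For $\alpha\in\R^4$, let $\cT_\alpha\phi$ be the sequence such that, for all $y$,
\begin{equation}\label{eq:T}
\sum_t(\cT_\alpha\phi)_t\,y_t=\alpha_0\ip{L\phi}{Ly}+\alpha_1\ip{L\phi}{Dy}+\alpha_2\ip{D\phi}{Ly}+\alpha_3\ip{D\phi}{Dy}.
\end{equation}
Our first assumption involves only quantities that the user chooses.
Section \ref{sec:weights} shows how to satisfy it.

\begin{assumption}\label{as:w}
There are $m\ge4d+2$ weight sequences $\phi_1,\dots,\phi_m$, with nonzero sums and with supports at mutual distance at least $3$, such that the following hold.\\
{\bf 1.} For some $\kappa_1,\kappa_2$ and every $i$,
\begin{equation}\label{eq:balance}
\ip{L\phi_i}{L\phi_i}=1,\qquad \ip{L\phi_i}{D\phi_i}=\kappa_1,\qquad \ip{D\phi_i}{D\phi_i}=\kappa_2 .
\end{equation}
{\bf 2.} If $\cT_\alpha\phi_i=0$ for one $i$, then $\cT_\alpha\phi_i=0$ for all $i$.
\end{assumption}

For batch $i$ we record the weighted sum $Y_i\in\R^d$ and the covariate $C_i\in\R^{3d}$,
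\begin{equation}\label{eq:YC}
Y_i=\ip{L\phi_i}{LX},\qquad
C_i=\begin{pmatrix}\ip{L\phi_i}{DX}-\kappa_1Y_i\\ \ip{D\phi_i}{LX}-\kappa_1Y_i\\ \ip{D\phi_i}{DX}-\kappa_2Y_i\end{pmatrix}.
\end{equation}
Let $Y$ and $C$ be the matrices with rows $Y_i^\top$ and $C_i^\top$.
Define the deterministic quantities
\[
h_i=\ip{L\phi_i}1,\qquad h_i'=\ip{D\phi_i}1,\qquad \vartheta=h^\top h'/\|h\|^2,\qquad h''=h'-\vartheta h .
\]
Let $M=[h,h'',C]$, let $P$ be the orthogonal projection onto its column space, and put
\[
\nu=m-\operatorname{rank}M\ge d,\qquad W=Y^\top(I-P)Y .
\]
For $x\in\R^d$, let $u(x)\in\R^m$ be the solution of least norm of
\begin{equation}\label{eq:u}
M^\top u=\big(1,\ 0,\ -\kappa_1x^\top,\ (\vartheta-\kappa_1)x^\top,\ -\kappa_2x^\top\big)^\top .
\end{equation}
Our statistic is
\begin{equation}\label{eq:stat}
\Gamma_T(x)=\frac{\nu-d+1}{d}\cdot\frac{(Y^\top u(x)-x)^\top W^{-1}(Y^\top u(x)-x)}{\|u(x)\|^2}.
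\end{equation}

\begin{algorithm}[ht]
\caption{Balanced batch means region of level $1-\delta$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the iterates $X_{t_0},\dots,X_T$, the step sizes, and weights satisfying Assumption \ref{as:w}
\STATE Accumulate $Y_i$ and $C_i$ for $i=1,\dots,m$
\STATE Compute $\nu$, $W$ and the $(1-\delta)$-quantile $F_\delta$ of the $F_{d,\nu-d+1}$ distribution
\STATE \textbf{Output:} $R_T=\{x:\Gamma_T(x)\le F_\delta\}$. If $W$ is singular or \eqref{eq:u} is unsolvable for some $x$, set $R_T=\R^d$.
\end{algorithmic}
\end{algorithm}

As with ordinary batch means, the sums take $O(d)$ operations per iteration and $O(md)$ memory.
Since $u(x)$ is affine in $x$, the region is given by one quadratic inequality.
Like Fieller's interval \cite{Fieller}, it may be unbounded.
Applying an invertible affine map to the iterates applies the same map to $R_T$.

\begin{theorem}\label{th:exact}
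Let Assumption \ref{as:w} hold.
Suppose $g_t=A\Delta_{t-1}+\xi_t$ for $t_0<t\le T$, where the $\xi_t$ are i.i.d.\ $N(0,U)$ and independent of $X_{t_0}$.
For every $d\times d$ matrix $A$, every $U\succ0$ and every $X_{t_0}$,
\[
\pr(x^*\in R_T)=1-\delta .
\]
More generally, given $C$, the statistic $\Gamma_T(x)$ has the $F_{d,\nu-d+1}$ distribution with noncentrality
\begin{equation}\label{eq:ncp}
\|u(x)\|^{-2}\,\big\|V^{-1/2}(A-\vartheta I)^\top U^{-1}A(x-x^*)\big\|^2,
\end{equation}
where $V=A^\top U^{-1}A-\kappa_1(A^\top U^{-1}+U^{-1}A)+\kappa_2U^{-1}$.
\end{theorem}

Theorem \ref{th:exact} has no stability condition.
The iterates may still be drifting toward $x^*$, or even diverging.
We next allow general noise and departures from linearity.

\begin{assumption}\label{as:noise}
The iterates are adapted to a filtration $(\mathcal F_t)$, and for $t_0<t\le T$,
\[
g_t=A\Delta_{t-1}+U^{1/2}(\varepsilon_t+\eta_t+\beta_t).
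\]
Here $U\succ0$, and the eigenvalues of $A$ are real and lie in $[0,1/\gamma_{t_0+1}]$.
The $\varepsilon_t$ are adapted, identically distributed and independent of $\mathcal F_{t-1}$, with mean $0$, covariance $I$ and $\mu_4=\E\|\varepsilon_t\|^4<\infty$.
The $\eta_t$ are martingale differences, and the $\beta_t$ are arbitrary.
We write
\[
\rho^2=\frac1T\sum_{t=t_0+1}^T\E\|\eta_t\|^2+\sum_{t=t_0+1}^T\E\|\beta_t\|^2 .
\]
\end{assumption}

\begin{remark}
In applications, $\varepsilon_t$ is the standardized stochastic gradient at $x^*$, $\eta_t$ is the state-dependent part of the noise, and $\beta_t$ is the nonlinear part of $\nabla H$.
A quadratic objective with additive noise has $\rho=0$.
For a fixed problem with Lipschitz Hessian, mean-square Lipschitz stochastic gradients and $\E\|\Delta_t\|^4=O(\gamma_t^2)$, the steps $\gamma_t=at^{-r}$ with $1/2<r\le1$ give $\rho^2=O(T^{1-2r})$.
\end{remark}

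The next theorem is our main result.
It uses the interleaved weights of Section \ref{sec:weights}, which are determined by $m$, a polynomial $\pi$ and an integer $\ell$.

\begin{theorem}\label{th:uniform}
Let $\gamma_t=at^{-r}$ with $0\le r\le1$, and use interleaved weights with admissible parameters $(m,\pi,\ell)$.
There are $K$ and $T_0$, depending only on $(d,r,m,\pi,\ell)$, such that under Assumption \ref{as:noise} and for $T\ge T_0$,
\[
\big|\pr(x^*\in R_T)-(1-\delta)\big|\le K\big(\mu_4T^{-1/2}+\rho^{2/3}\big).
\]
In particular, $K$ and $T_0$ do not depend on $A$, $U$, $a$ or the starting point.
\end{theorem}

In least squares regression, $\rho$ can also be bounded without reference to the smallest eigenvalue.
Let $(z_t,y_t)$ be i.i.d.\ copies of $(z,y)$, let $X_0$ be deterministic, and take $g_t=z_t(z_t^\top X_{t-1}-y_t)$.
Put $e=y-z^\top x^*$, so that $\E[ze]=0$, $A=\E[zz^\top]$ and $U=\E[e^2zz^\top]$.

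\begin{corollary}\label{cor:ls}
Suppose $A\succ0$, $\|z\|\le R$ and $2aR^2\le1$. Suppose also that, for some $\sigma,\mu>0$,
\[
U\succeq\sigma^2A,\quad \operatorname{tr}U\le\mu\sigma^2R^2,\quad \E\|U^{-1/2}ze\|^4\le\mu,\quad \E[(z^\top A^{-1}z)zz^\top]\preceq\mu A .
\]
Then Theorem \ref{th:uniform} applies with $\mu_4\le\mu$ and
\[
\rho^2\le\frac{\mu}{T\gamma_T}\Big(\frac{\|X_0-x^*\|^2}{\sigma^2}+2\mu R^2\sum_{t=1}^T\gamma_t^2\Big).
\]
\end{corollary}

Hence, for fixed $a$, $0<r<1$, and bounded $\mu$ and $\|X_0-x^*\|/\sigma$, the coverage tends to $1-\delta$ uniformly, however collinear the regressors are.

\section{Selection of the batch parameters}

We first construct the weights.
We then show how the parameters control the size of the region.

\subsection{Batch weights}\label{sec:weights}

Write $\omega_t=1/\gamma_t$. Summation by parts gives
\begin{equation}\label{eq:sbp}
2\ip{L\phi}{D\phi}=\sum_t(\omega_{t+1}-\omega_t)\phi_t^2+\sum_t\gamma_t(D\phi)_t^2 .
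\end{equation}
If $\gamma_t=at^{-r}$ with $0<r\le1$, then $\omega_{t+1}-\omega_t$ is nonincreasing and $\gamma_t$ is strictly decreasing.
So if two batches satisfy the first and third equations in \eqref{eq:balance} and one precedes the other, the earlier one has the larger value of $\ip{L\phi}{D\phi}$.
Consecutive batches therefore cannot be balanced, whatever their sizes, and we must interleave them.

Let $\gamma_t=at^{-r}$ with $0\le r\le1$.
Take $T=(m+1)\ell b$ and $t_0=\ell b$ for integers $\ell$ and $b$.
Other run lengths are handled by dropping fewer than $(m+1)\ell$ final iterates.
Put $\theta=t_0/T=1/(m+1)$, and divide $[t_0,T)$ into $m\ell$ consecutive cells of length $b$.
Choose a polynomial $\pi$ and set
\[
\psi(v,\epsilon)=\pi(v)\prod_{|k|\le d+1}(v-k\epsilon)(1-v-k\epsilon),\qquad \psi(v)=\psi(v,0).
\]
We require $\int_0^1\psi>0$.
Let $\psi_j$ be the sequence equal to $\psi(s/b,1/b)$ at position $s=0,\dots,b-1$ of cell $j$, and equal to zero elsewhere.
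Define
\[
k_j=\big(\ip{L\psi_j}{L\psi_j},\ \ip{L\psi_j}{D\psi_j},\ \ip{D\psi_j}{D\psi_j}\big)^\top,\qquad \bar k=\frac1m\sum_{j=1}^{m\ell}k_j .
\]
Batch $i$ consists of the cells in $J_i=\{j:j\equiv i\bmod m\}$.
The \emph{interleaved weights} are
\begin{equation}\label{eq:weights}
\phi_i=\frac{\sum_{j\in J_i}\sqrt{w_j}\,\psi_j}{\sqrt\ell\,\|\psi_1\|},\qquad
w_j=1+k_j^\top\Big(\sum_{l\in J_i}k_lk_l^\top\Big)^{-1}\Big(\bar k-\sum_{l\in J_i}k_l\Big),
\end{equation}
with $w_j=1$ when $r=0$.
The $w_j$ are the calibration weights of survey sampling \cite{DS}.
They do not depend on $a$.

\begin{proposition}\label{pr:design}
Let $m\ge4d+2$.\\
{\bf 1.} For any constant or strictly decreasing step sizes, weights satisfying Assumption \ref{as:w} exist whenever $n\ge18m$.\\
{\bf 2.} Fix $r$, $\pi$ and $\epsilon\in(0,1/10]$.
For all large $\ell$, and then all large $b$, the interleaved weights satisfy $\max_j|w_j-1|\le\epsilon$, Assumption \ref{as:w}, and
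\begin{equation}\label{eq:hom}
\|\cT_\alpha\phi_i\|^2\le2\|\cT_\alpha\phi_{i'}\|^2\quad\text{for all }\alpha,\ i,\ i'.
\end{equation}
\end{proposition}

We call $(m,\pi,\ell)$ \emph{admissible} if the interleaved weights satisfy Assumption \ref{as:w} for all large $b$.
For a given $T$, Assumption \ref{as:w} can be checked before any data are seen.

\subsection{Number of batches}

To compare sizes, we work in the regime where existing cancellation methods are justified.
The objective need not be quadratic, and both the problem and $a$ may change with $T$.

\begin{assumption}\label{as:fclt}
For some invertible matrices $G_T$ and a standard $d$-dimensional Brownian motion $B$,
\[
T^{-1/2}G_T^{-1}\sum_{t_0\le t<vT}\Delta_t\Rightarrow B(v)-B(\theta)\quad\text{as processes on }[\theta,1].
\]
\end{assumption}

This is implied by an FCLT of the form given in \cite{ZD,Lee}, with $G_TG_T^\top=\Sigma$.
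Let $\bar X=n^{-1}\sum_{t_0\le t<T}X_t$, let $\chi^2_{d,\delta}$ be the $(1-\delta)$-quantile of $\chi^2_d$, and define
\[
O_T(c)=\{x:\ T\|G_T^{-1}(x-\bar X)\|^2\le c\,\chi^2_{d,\delta}\}.
\]
Then $O_T(1)$ has the shape and size of the oracle ellipsoid, which uses all $T$ iterations and the true covariance matrix.

\begin{theorem}\label{th:size}
Use interleaved weights with fixed admissible parameters, and let $T\to\infty$.
Under Assumption \ref{as:fclt}, $\pr(x^*\in R_T)\to1-\delta$.
Moreover, for each $\epsilon\in(0,1)$ there are admissible parameters, depending only on $(d,r,\delta,\epsilon)$, for which Assumption \ref{as:fclt} implies
\[
\liminf_{T\to\infty}\ \pr\big(O_T(1-\epsilon)\subset R_T\subset O_T(1+\epsilon)\big)\ge1-\epsilon .
\]
\end{theorem}

The proof takes $m$ large and $\psi$ close to a constant in $L^2$.

\section{Comparison to other methods}

Unlike the usual regions, $R_T$ can be unbounded.
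The next theorem shows that this is necessary, and says when.
Its first two parts follow the argument of Gleser and Hwang \cite{GH} and Dufour \cite{Dufour} for nearly unidentified parameters.

Call a \emph{Gaussian problem} an instance of the model in Theorem \ref{th:exact} with $U=\sigma^2I$, a deterministic $X_{t_0}$, and a symmetric $A$ satisfying $0\prec A\preceq I/\gamma_{t_0+1}$.
Let $\lambda$ be the smallest eigenvalue of $A$, and put
\[
\tau=\sum_{t=t_0+1}^T\gamma_t,\qquad
\mathcal I=\frac{n\lambda^2}2\Big(\frac{\|\Delta_{t_0}\|^2}{\sigma^2}+\sum_{t=t_0+1}^T\gamma_t^2\Big).
\]

\begin{theorem}\label{th:threshold}
Let $R$ be any confidence region computed from $X_{t_0},\dots,X_T$, where $0\le t_0<T$.\\
{\bf 1.} If $R$ is almost surely bounded, then the infimum of its coverage over Gaussian problems is zero.\\
{\bf 2.} If $R$ has coverage at least $1-\delta$ for all Gaussian problems, then in each of them
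\[
\pr(R\text{ is unbounded})\ge\max\Big\{1-\delta-\sqrt{\mathcal I/2},\ \exp\Big(-\frac{\mathcal I+\log2}{1-\delta}\Big)\Big\}.
\]
{\bf 3.} Let $\gamma_t=at^{-r}$.
Along any sequence of Gaussian problems with $\|\Delta_{t_0}\|=o(\sigma\gamma_T\sqrt T)$ and $\lambda\tau\to\infty$, the conclusions of Theorem \ref{th:size} hold with $G_T=\sigma A^{-1}$.
\end{theorem}

For the steps and starting points in part 3, and $t_0=\theta T$, we have $\mathcal I=O(\lambda^2\tau^2)$.
So among procedures that use the same iterates, the threshold is sharp.
If $\lambda\tau$ stays bounded, every uniformly valid region is unbounded with probability bounded away from zero.
If $\lambda\tau\to\infty$, however slowly, $R_T$ is as close to the oracle ellipsoid as we wish.

Part 1, with $t_0=0$, applies to ordinary batch means \cite{ZD,SS}, random scaling \cite{Lee}, and ellipsoids built from path-based covariance estimators \cite{Chen,ZCW,Wei}.
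Concentration arguments give regions that are valid in finite samples \cite{Aol,Chang}.
They avoid part 1 by assuming known bounds on the problem, and they do not aim at exact coverage.

Theorem \ref{th:uniform} also gives a gain on a fixed problem.
For $1/2<r<1$, the approximation of the averaged iterate by $N(x^*,\Sigma/T)$ has error of order $T^{r-1}$ even for linear recursions \cite{Butyrin}.
Also, $\Sigma$ cannot be estimated from the path at a rate faster than $T^{-(1-r)/2}$; see \cite{BNS}, which adapts a construction of Ni and Huo.
With a quadratic objective and additive noise, our coverage error $O(T^{-1/2})$ is smaller than both.
It matches the best known rate for the multiplier bootstrap \cite{Butyrin}, which needs additional gradient evaluations and has model-dependent constants.
For a fixed linear model with multiplicative noise, the bootstrap rate in \cite{Butyrin} is better than the one in Corollary \ref{cor:ls}.

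\section{Concluding remarks}

Three covariates per batch and three balance equations allow the batch means method to cancel the dynamics of SGD as well as its covariance matrix.
For quadratic objectives, slow convergence then enlarges the region but does not reduce its coverage.

There are several limits to these results.
For non-quadratic objectives the guarantee is uniform only to the extent that $\rho$ is small, and we do not claim that $\rho$ is small uniformly over the condition number.
Theorem \ref{th:exact} holds in every dimension, but the constants in Theorem \ref{th:uniform} depend on $d$ and are not explicit.
The method uses at least $4d+2$ batches, against $d+1$ in \cite{ZD}.
Finally, the study is theoretical and does not address numerical tuning.

\appendix
\section{Appendix}

We first prove the exact result.
We then establish properties of the weights, and use them to transfer Gaussian calculations to general noise.
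Below, $Y(x)$ and $C(x)$ denote \eqref{eq:YC} computed from the sequence $X-x$.

\begin{proof}[Proof of Theorem \ref{th:exact}]
Condition on $X_{t_0}$.

\emph{Step 1: the system \eqref{eq:u}.}
We have $Y_i(x)=Y_i-h_ix$, and the three blocks of $C_i(x)-C_i$ are $\kappa_1h_ix$, $(\kappa_1h_i-h_i')x$ and $\kappa_2h_ix$.
So \eqref{eq:u} is equivalent to
\begin{equation}\label{eq:u2}
h^\top u=1,\qquad h'^\top u=\vartheta,\qquad C(x)^\top u=0 .
\end{equation}
Let $\mathcal A=\{\alpha:\alpha_0+\kappa_1(\alpha_1+\alpha_2)+\kappa_2\alpha_3=0\}$.
By \eqref{eq:balance} and the separation of supports,
\begin{equation}\label{eq:orth}
\sum_t(\cT_\alpha\phi_i)_t\,\phi_j(t)=0\quad\text{for all }\alpha\in\mathcal A\text{ and all }i,j .
\end{equation}
The subspace $\{\alpha\in\mathcal A:\cT_\alpha\phi_i=0\}$ does not depend on $i$.
Choose a basis $\alpha^1,\dots,\alpha^k$ of a complement of it in $\mathcal A$, so that $k\le3$.
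Let $\tilde C(x)$ be the $m\times kd$ matrix whose $i$th row lists the vectors $\sum_t(\cT_{\alpha^l}\phi_i)_t(X_t-x)$ for $l\le k$.
It has the same column space as $C(x)$.

The $mk$ sequences $\cT_{\alpha^l}\phi_i$ are linearly independent and vanish at $t_0$.
Since $(X_t)_{t>t_0}$ has a density, so does $\tilde C(0)$.
Hence $h$, $h''$ (omitted if zero) and the columns of $\tilde C(0)$ are almost surely linearly independent.
The columns of $\tilde C(x)-\tilde C(0)$ lie in the span of $h$ and $h''$, so the same holds with $\tilde C(x)$, for all $x$ at once.
Therefore \eqref{eq:u2} is solvable for every $x$, and
\begin{equation}\label{eq:uperp}
u(x)=h^\perp/\|h^\perp\|^2,
\end{equation}
where $h^\perp$ is the component of $h$ orthogonal to $h''$ and to the columns of $\tilde C(x)$.

\emph{Step 2: independent errors.}
Define
\[
B_{it}=(D\phi_i)_tI-(L\phi_i)_tA,\qquad Z_i=\sum_tB_{it}^\top U^{-1}\xi_t .
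\]
By \eqref{eq:balance} and the separation of supports, the $Z_i$ are i.i.d.\ $N(0,V)$.
At the first point of the support of $\phi_i$, the matrix $B_{it}$ is a nonzero multiple of $I$.
Thus $V\succ0$.

The recursion \eqref{eq:sgd} says that $\xi=(D-AL)\Delta$.
For $v\in\R^d$,
\[
\Cov(\xi_t,v^\top Z_i)=B_{it}v=\big((D-AL)(\phi_iv)\big)_t .
\]
So the sequences $\Cov(\Delta_t,v^\top Z_i)$ and $\phi_i(t)v$ solve the same first-order recursion, and both vanish at $t_0$.
It follows that $\Cov(X_t,Z_i)=\phi_i(t)I$.
By \eqref{eq:orth}, $C$ is uncorrelated with every $Z_i$.
By joint normality, it is independent of the matrix $Z$ with rows $Z_i^\top$.

\emph{Step 3: the regression.}
Substitute $\xi=(D-AL)(X-x)-A(x-x^*)$ in the definition of $Z_i$ and use \eqref{eq:YC}.
With $\Theta=[-A^\top U^{-1},\,-U^{-1}A,\,U^{-1}]$, this gives
\[
Z_i=VY_i(x)+\Theta C_i(x)+(h_iA-h_i'I)^\top U^{-1}A(x-x^*).
\]
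The matrices $V$ and $\Theta$ are the same for all $i$.
The vectors $h,h'$ and the columns of $C(x)$ lie in the column space of $M$.
Therefore $W=V^{-1}Z^\top(I-P)ZV^{-1}$.
Also, by \eqref{eq:u2},
\[
V\big(Y^\top u(x)-x\big)=Z^\top u(x)-(A-\vartheta I)^\top U^{-1}A(x-x^*).
\]
Given $C$, the vector $Z^\top u(x)/\|u(x)\|$ is $N(0,V)$, and $Z^\top(I-P)Z$ is Wishart with scale $V$ and $\nu\ge d$ degrees of freedom.
They are independent because $Pu(x)=u(x)$.
Hotelling's theorem \cite[Theorem 5.2.2]{Anderson} now gives the $F$ distribution with noncentrality \eqref{eq:ncp}, which vanishes at $x=x^*$.
\end{proof}

Sequences obtained by differencing the weights can become linearly dependent in the limit $b\to\infty$.
The following standard fact lets us replace them by a basis that does not degenerate.

\begin{lemma}\label{lm:basis}
Let $I$ be a compact interval, and let $f_1(v,\epsilon),\dots,f_p(v,\epsilon)$ be real analytic near $I\times\{0\}$.
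There are $e_1,\dots,e_k$, analytic near $I\times\{0\}$, such that the $e_l(\cdot,0)$ are linearly independent and, for all small $\epsilon\ne0$, the $e_l(\cdot,\epsilon)$ and the $f_l(\cdot,\epsilon)$ span the same space.
\end{lemma}

\begin{proof}
Suppose $e_1,\dots,e_k$ have been constructed for $f_1,\dots,f_{p-1}$.
Choose points $v_1,\dots,v_k\in I$ at which the matrix $(e_l(v_i,0))$ is invertible.
There are analytic $c_l(\epsilon)$ such that $f=f_p-\sum_lc_le_l$ vanishes at each $v_i$ for all small $\epsilon$.
If $f\equiv0$, add nothing.
Otherwise write $f=\epsilon^qe_{k+1}$ with $e_{k+1}$ analytic and $e_{k+1}(\cdot,0)\not\equiv0$.
This function vanishes at each $v_i$, so it is independent of the earlier $e_l(\cdot,0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:design}]
From \eqref{eq:T},
\begin{equation}\label{eq:Texp}
\begin{split}
(\cT_\alpha\phi)_t={}&\alpha_0\phi_t+\alpha_1(\omega_{t+1}\phi_t-\omega_t\phi_{t-1})+\alpha_2\omega_{t+1}(\phi_t-\phi_{t+1})\\
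&+\alpha_3\{\omega_{t+1}^2(\phi_t-\phi_{t+1})+\omega_t^2(\phi_t-\phi_{t-1})\}.
\end{split}
\end{equation}

\emph{Part 1.}
For constant steps, take $m$ separated translates of one nonnegative unit sequence.
For strictly decreasing steps, consider the sites $s=t_0+3j-1$, $1\le j\le6m-4$, and split them into two sets of size $3m-2$.
The indicator $\phi$ of site $s$ has
\[
(\ip{L\phi}{D\phi},\ip{D\phi}{D\phi})=(\omega_{s+1},\ \omega_s^2+\omega_{s+1}^2).
\]
Tverberg's theorem \cite{Tverberg} states that any $3m-2$ points in the plane can be partitioned into $m$ parts whose convex hulls share a point.
Apply it to each of the two sets.
Let $p_s$ be the coefficient of site $s$ in the convex combination that represents the shared point.
Put $\phi_i(s)=\sqrt{p_s/2}$ on the $i$th part of each set, and zero elsewhere.
Then \eqref{eq:balance} holds.

Suppose $\cT_\alpha\phi_i=0$.
Evaluating \eqref{eq:Texp} at $s-1$ and $s+1$ gives $\alpha_2+\alpha_3\omega_s=0$ and $\alpha_1+\alpha_3\omega_{s+1}=0$ for each $s$ in the support of $\phi_i$.
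There are at least two such $s$, so $\alpha_1=\alpha_2=\alpha_3=0$, and then $\alpha_0=0$.

\emph{Part 2: balance.}
For $r=0$ the $k_j$ are equal, so let $r>0$.
When the inverse in \eqref{eq:weights} exists, $\sum_{j\in J_i}w_jk_j=\bar k$ for every $i$.
This gives \eqref{eq:balance}, provided that all $w_j>0$.
The $w_j$ are unchanged if one invertible linear map is applied to all the $k_j$.

Fix $\ell$ and let $b\to\infty$.
If $r<1$, the second sum in \eqref{eq:sbp} for $\psi_j$ is $O(1/b)$ times the first.
After rescaling its coordinates, $k_j$ therefore converges to a vector whose entries are weighted averages of $1$, $v^{r-1}$ and $v^{2r}$ over cell $j$, where $v=t/T$.
If $r=1$, the first sum in \eqref{eq:sbp} equals $\|\psi_j\|^2/a$.
Subtracting it gives the same conclusion with the functions $1$, $v$ and $v^2$.

Now let $\ell\to\infty$.
The averages $\ell^{-1}\sum_{J_i}k_j$ and $\ell^{-1}\sum_{J_i}k_jk_j^\top$ are Riemann sums, with limits that do not depend on $i$.
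The second limit is the Gram matrix of three linearly independent functions.
Hence $\lim_\ell\lim_b\max_j|w_j-1|=0$.
The sums $h_i$ are positive for large $b$ because $\int\psi>0$.
The support conditions hold because $\psi_j$ vanishes at positions $s\le d+1$ and $s\ge b-d-1$.

\emph{Part 2: inequality \eqref{eq:hom}.}
By \eqref{eq:Texp}, if $t$ is at position $s$ of cell $j$, then $(\cT_\alpha\psi_j)_t=c(t)^\top z(s)$, where
\[
z(s)=\big(\psi_j(t),\ b\{\psi_j(t+1)-\psi_j(t)\},\ b^2\{\psi_j(t+1)-2\psi_j(t)+\psi_j(t-1)\}\big)^\top .
\]
Neither $z$ nor $c$ depends on $j$, and the coordinates of $c$ lie in the span of $1,\omega_t,\omega_{t+1},\omega_t^2,\omega_{t+1}^2$.
Apply Lemma \ref{lm:basis} to this span, with $v=t/T\in[\theta,1]$ and $\epsilon=1/T$.
For large $T$ we obtain
\[
\|c(t)-c(t')\|\le K\|c\|_\infty\frac{|t-t'|}T,\qquad \|c\|_\infty^2\le\frac Kn\sum_{t_0\le t<T}\|c(t)\|^2,
\]
where $K$ depends only on $m$ and $r$.
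As $b\to\infty$, $z(s)-(\psi,\psi',\psi'')^\top(s/b)\to0$ uniformly.
The polynomials $\psi,\psi',\psi''$ are linearly independent, so $Q=b^{-1}\sum_sz(s)z(s)^\top$ has a positive definite limit.
Each group of $m$ consecutive cells has length at most $T/\ell$ and contains one cell of batch $i$.
Thus, uniformly in $\alpha$, $i$ and large $b$,
\[
\frac1{\ell b}\sum_{j\in J_i}\|\cT_\alpha\psi_j\|^2=\frac1n\sum_{t_0\le t<T}c(t)^\top Qc(t)+O\big(\|c\|_\infty^2/\ell\big).
\]
The main term does not depend on $i$, and it is at least a fixed positive multiple of $\|c\|_\infty^2$.
Together with $|w_j-1|\le1/10$, this gives \eqref{eq:hom} for large $\ell$.
The second part of Assumption \ref{as:w} follows from \eqref{eq:hom}.
\end{proof}

From now on the parameters $(m,\pi,\ell)$ are fixed and $b$ is large, unless stated otherwise.
The letter $K$ denotes constants that depend only on $(d,r,m,\pi,\ell)$.
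Let $\mathcal S$ be the span of all the sequences $\cT_\alpha\psi_j$.
Let $\mathcal E$ be spanned by $\mathcal S$, the indicators of the cells, and the sequences $D^k(\omega Lf)$ with $f\in\mathcal S$ and $0\le k<d$.
Neither space depends on $a$.

The zeros built into $\psi(v,\epsilon)$ make $\psi_j$ agree with its polynomial formula at all positions $-d-1\le s\le b+d+1$.
So $\mathcal E$ has finitely many generators, each supported in one cell and proportional there to an analytic function of $(s/b,1/b)$.
Applying Lemma \ref{lm:basis} in each cell gives a basis $e_1,\dots,e_k$ of $\mathcal E$ with the following property.

\begin{itemize}
\item[(E)] There are linearly independent, piecewise smooth functions $\bar e_1,\dots,\bar e_k$ on $[\theta,1]$ such that $e_l(t)-\bar e_l(t/T)$ has supremum and total variation $O(1/b)$ on $[t_0,T)$.
\end{itemize}

We next express weighted sums of iterates in terms of the noise.
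Put $\xi_t=g_t-A\Delta_{t-1}$.
Given an $\R^d$-valued sequence $f$ supported in $[t_0,T)$, set $q_t=0$ for $t\ge T$ and $q_{t-1}=(I-\gamma_tA^\top)q_t+f_{t-1}$ for $1\le t\le T$.
Then $q_{t-1}^\top\Delta_{t-1}-q_t^\top\Delta_t=f_{t-1}^\top\Delta_{t-1}+\gamma_tq_t^\top\xi_t$, and summing gives
\begin{equation}\label{eq:adj}
\sum_tf_t^\top\Delta_t=q_{t_0}^\top\Delta_{t_0}-\sum_{t=t_0+1}^T\gamma_tq_t^\top\xi_t .
\end{equation}
The joint covariance matrix of $(Y,C)$ can be arbitrarily close to singular.
The key lemma shows that, even so, no linear combination of these statistics is dominated by a few noise terms.

\begin{lemma}\label{lm:flat}
Suppose the eigenvalues of $A$ are real and lie in $[0,1/\gamma_{t_0+1}]$, and the coordinates of $f$ lie in $\mathcal S$. Then
\[
\max_{t_0<t\le T}\|\gamma_tq_t\|^2\le\frac KT\sum_{t=t_0+1}^T\|\gamma_tq_t\|^2 .
\]
\end{lemma}

\begin{proof}
The recursion for $q$ reads $(D+A^\top)q=\omega Lf$.
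Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$.
Since $D$ commutes with constant matrices, we may substitute $D$ for $z$ in the identity
\[
\operatorname{adj}(zI+A^\top)\,(zI+A^\top)=\prod_j(z+\lambda_j)\,I .
\]
The adjugate has degree less than $d$ in $z$.
So each coordinate $y$ of $q$ satisfies, for $t\ge t_0$,
\[
\prod_{j=1}^d(D+\lambda_j)\,y=w\quad\text{for some }w\in\mathcal E .
\]
Put $\Lambda=\prod_j(\lambda_j+1/\tau)$.
We bound $y$ from above and from below in terms of $\|w\|_\infty/\Lambda$.

If a scalar sequence $z$ vanishes for $t\ge T$, then
\begin{equation}\label{eq:inv}
z_t=\sum_{s=t+1}^T\gamma_s\big((D+\lambda)z\big)_s\prod_{k=t+1}^{s-1}(1-\gamma_k\lambda).
\end{equation}
For $t\ge t_0$ and $0\le\lambda\le1/\gamma_{t_0+1}$, the coefficients in \eqref{eq:inv} are nonnegative.
Their sum is at most $\min(\tau,1/\lambda)\le2/(\lambda+1/\tau)$, where the bound $1/\lambda$ comes from telescoping.
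Since $f_t=0$ for $t\ge T-d$, the sequence $y$ and all partial products of the operators $D+\lambda_j$ applied to it vanish for $t\ge T$.
Using \eqref{eq:inv} $d$ times gives
\begin{equation}\label{eq:upper}
\max_{t\ge t_0}|y_t|\le2^d\|w\|_\infty/\Lambda .
\end{equation}

For the lower bound, choose smooth functions $\zeta_1,\dots,\zeta_k$ with compact support in $(\theta,1)$ such that $\int\zeta_l\bar e_{l'}=\mathbf 1\{l=l'\}$.
Identify $\zeta_l$ with the sequence $\zeta_l(t/T)$.
By (E), every $w\in\mathcal E$ satisfies
\[
\|w\|_\infty\le K\max_lT^{-1}|\ip{\zeta_l}w| .
\]
The adjoint of $D$ is $(D^*z)_t=\omega_{t+1}z_{t+1}-\omega_tz_t$.
For $p\le d$, the sequence $(D^*)^p\zeta_l$ is supported in $(t_0,T)$ and is bounded by $K(aT^{1-r})^{-p}\le K\tau^{-p}$.
Hence $\prod_j(D^*+\lambda_j)\zeta_l$ is bounded by $K\Lambda$.
Summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lower}
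\|w\|_\infty\le K\Lambda\,T^{-1/2}\Big(\sum_{t=t_0+1}^Ty_t^2\Big)^{1/2}.
\end{equation}
The factor $\Lambda$ cancels between \eqref{eq:upper} and \eqref{eq:lower}.
To finish, sum over the coordinates of $q$ and use $\gamma_{t_0}/\gamma_T\le m+1$.
\end{proof}

The coverage event is not convex, so we need a normal approximation over a different class of sets.
Let $\mathcal B(p,k)$ be the class of Borel subsets of $\R^p$ whose boundary lies in the zero set of a nonzero polynomial of degree at most $k$.
Let $\Phi$ be the standard Gaussian measure, and let $S^s$ be the $s$-neighbourhood of a set $S$.

\begin{lemma}\label{lm:clt}
{\bf 1.} If $N_b\Rightarrow N(0,I_p)$, then $\sup_{S\in\mathcal B(p,k)}|\pr(N_b\in S)-\Phi(S)|\to0$.\\
{\bf 2.} Let $N=\sum_{t=1}^nH_t\varepsilon_t+N'$, where the $\varepsilon_t$ are as in Assumption \ref{as:noise}, and the $H_t$ are deterministic matrices with $\sum_tH_tH_t^\top=I_p$ and $\|H_t\|^2\le c/n$.
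Then, for $S\in\mathcal B(p,k)$,
\[
|\pr(N\in S)-\Phi(S)|\le K'\big\{\mu_4n^{-1/2}+(\E\|N'\|^2)^{1/3}\big\},
\]
where $K'$ depends only on $(p,k,c)$.
\end{lemma}

\begin{proof}
Wongkew's theorem \cite{Wongkew} implies the following.
For $s\le1$, the $s$-neighbourhood of the zero set of a nonzero polynomial of degree at most $k$ meets any unit ball in volume at most $c(p,k)s$.
Summing over a lattice of unit balls with Gaussian weights gives
\begin{equation}\label{eq:tube}
\Phi\big((\partial S)^s+y\big)\le K's\quad\text{for all }S\in\mathcal B(p,k),\ y\in\R^p,\ s>0 .
\end{equation}
Part 1 follows from \eqref{eq:tube} and the Skorokhod representation.

For part 2 we use \cite[Theorem 13.3]{BR}.
Let $N_0$ be a sum of $n$ independent centred vectors with $\Cov N_0=I_p$, and let $l_j$ be the sum of the $j$th moments of their norms.
Then, for every Borel set $S$,
\[
|\pr(N_0\in S)-\Phi(S)|\le c_p\sqrt n\,l_4+2\sup_y\Phi\big((\partial S)^{c_pl_3}+y\big).
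\]
For $N_0=\sum_tH_t\varepsilon_t$, both $l_3$ and $\sqrt n\,l_4$ are at most $K'\mu_4n^{-1/2}$.
Apply the inequality to $S$ and to $(\partial S)^s$, and use \eqref{eq:tube}.
This gives
\[
|\pr(N_0\in S)-\Phi(S)|\le K'\mu_4n^{-1/2},\qquad \pr\big(N_0\in(\partial S)^s\big)\le K'(s+\mu_4n^{-1/2}).
\]
If exactly one of $N$ and $N_0$ lies in $S$, then $N_0\in(\partial S)^s$ or $\|N'\|\ge s$.
Chebyshev's inequality with $s=(\E\|N'\|^2)^{1/3}$ completes the proof.
\end{proof}

We will apply the lemma as follows.
Take $x^*=0$ and $G_T=I$.
The events $\{0\in R_T\}$ and $\{O_T(1-\epsilon)\subset R_T\subset O_T(1+\epsilon)\}$ are described by first-order formulas over the reals.
Their variables are $(Y,C,\bar X)$, and their parameters are $h,h',\kappa_1,\kappa_2,T,\epsilon$ and finitely many quantiles.
The formulas themselves depend only on $m$ and $d$.
By quantifier elimination \cite{BCR}, each event is determined by the signs of a fixed finite list of polynomials in the variables and parameters.
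Suppose the variables are affine functions of a vector $N\in\R^p$.
Substitute these functions and multiply together the polynomials that remain nonconstant.
We see that each event has the form
\begin{equation}\label{eq:semi}
\{N\in S\},\qquad S\in\mathcal B(p,k),\qquad k\text{ depending only on }(m,d).
\end{equation}
This holds however degenerate the affine map is.

\begin{proof}[Proof of Theorem \ref{th:uniform}]
Replace $X_t$ by $U^{-1/2}(X_t-x^*)$.
This preserves the coverage event and the eigenvalues of $A$.
So assume $x^*=0$ and $U=I$, in which case $\xi_t=\varepsilon_t+\eta_t+\beta_t$.

Consider the linear space of all sequences $(\gamma_tq_t)_{t_0<t\le T}$ that arise from sequences $f$ with coordinates in $\mathcal S$.
Its dimension $p$ is at most $4m\ell d$.
Choose an orthonormal basis, and let $H_t$ be the $p\times d$ matrix whose rows are the values of the basis sequences at time $t$.
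Then $\sum_tH_tH_t^\top=I_p$, and Lemma \ref{lm:flat} gives $\|H_t\|^2\le K/T$.

By \eqref{eq:adj}, given $X_{t_0}$, the pair $(Y,C)$ is an affine function of $N=\sum_tH_t\xi_t$.
So the coverage event has the form \eqref{eq:semi}, with a set $S$ that depends on $X_{t_0}$ but not on the law of the noise.
If the $\xi_t$ were i.i.d.\ standard Gaussian, then $N$ would be $N(0,I_p)$.
Theorem \ref{th:exact} therefore gives $\Phi(S)=1-\delta$ for every value of $X_{t_0}$.

Let $N'=\sum_tH_t(\eta_t+\beta_t)$.
Orthogonality of martingale differences and Bessel's inequality give $\E\|N'\|^2\le K\rho^2$.
Apply part 2 of Lemma \ref{lm:clt} conditionally on $\mathcal F_{t_0}$.
Taking expectations and using Jensen's inequality proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ls}]
Take $\varepsilon_t=-U^{-1/2}z_te_t$, $\eta_t=U^{-1/2}(z_tz_t^\top-A)\Delta_{t-1}$ and $\beta_t=0$.
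The eigenvalue condition holds because $\|A\|\le R^2$.
Write $v_t=\E[\Delta_{t-1}^\top A\Delta_{t-1}]$.
Then
\[
\E\|\eta_t\|^2\le\sigma^{-2}\,\E\big[(z_t^\top A^{-1}z_t)(z_t^\top\Delta_{t-1})^2\big]\le\mu v_t/\sigma^2 .
\]
Since $\E\|g_t\|^2\le2R^2v_t+2\operatorname{tr}U$ and $2\gamma_tR^2\le1$,
\[
\E\|\Delta_t\|^2\le\E\|\Delta_{t-1}\|^2-\gamma_tv_t+2\gamma_t^2\operatorname{tr}U .
\]
Summing over $t$ gives $\gamma_T\sum_{t\le T}v_t\le\|\Delta_0\|^2+2\operatorname{tr}U\sum_{t\le T}\gamma_t^2$, and the bound on $\rho^2$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
By equivariance, assume $x^*=0$ and $G_T=I$.

\emph{Step 1: reduction to white noise.}
Assumption \ref{as:fclt}, property (E) and summation by parts give
\begin{equation}\label{eq:fdd}
\Big(T^{-1/2}\sum_te_l(t)\,G_T^{-1}\Delta_t\Big)_{l\le k}\Rightarrow\Big(\int_\theta^1\bar e_l\,dB\Big)_{l\le k}.
\end{equation}
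The Gram matrix of the sequences $T^{-1/2}e_l$ converges to that of the $\bar e_l$, which is nonsingular.
So the coordinates $N$ of the path in the corresponding orthonormal basis of $\mathcal E$ converge weakly to a standard Gaussian vector.
The statistics $(Y,C,\bar X)$ are linear in $N$.
By \eqref{eq:semi} and part 1 of Lemma \ref{lm:clt}, the probabilities in the theorem differ by $o(1)$ from their values when the $X_t$ are i.i.d.\ $N(0,I)$.
We work in that model from now on.

There, $Y$ has i.i.d.\ standard Gaussian entries, and it is independent of $C$ by \eqref{eq:orth}.
Step 1 of the proof of Theorem \ref{th:exact} applies unchanged.
Hotelling's theorem shows that the coverage is exactly $1-\delta$, which proves the first claim.

\emph{Step 2: choice of parameters.}
The polynomials divisible by $\{v(1-v)\}^{2d+3}$ are dense in $L^2[0,1]$.
So for each large $m$ we can choose $\pi$ with $(\int\psi)^2/\int\psi^2\ge1-1/m$.
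Then choose $\ell$ by Proposition \ref{pr:design}, with tolerance $1/m$.
For $b\ge b_m$, say, \eqref{eq:hom} holds and $1-4/m\le h_i^2/(\ell b)\le1$.
It is enough to show that the probability of the inclusions tends to one as $m\to\infty$, along every choice of $b\ge b_m$.
Along such a sequence, $\|h\|^2/T\to1$.

\emph{Step 3: the covariates have a vanishing effect.}
Choose $\alpha^1,\dots,\alpha^k$ in the proof of Theorem \ref{th:exact} so that the $\cT_{\alpha^l}\phi_1$ are orthonormal.
By \eqref{eq:hom}, the rows of $\tilde C(0)$ are independent centred Gaussian vectors with covariances between $I/2$ and $2I$.
Fix $z\in\R^d$, and put $x=z/\sqrt T$ and $\tilde C=\tilde C(x)$.
Each $\cT_\alpha\phi_i$ is supported on at most $T/m$ points.
By the Cauchy--Schwarz inequality, $\tilde C-\tilde C(0)$ has Frobenius norm at most $\sqrt6\,\|z\|$.
Consequently $\tilde C^\top\tilde C\succeq(m/4)I$ with probability tending to one, and $\tilde C^\top v=O_p(1)$ for deterministic unit vectors $v$.

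Let $v_1=h/\|h\|$ and $v_2=h''/\|h''\|$, with $v_2=0$ if $h''=0$.
These are orthogonal.
The projection of $v_1$ onto the span of $v_2$ and the columns of $\tilde C$ has squared norm
\[
v_1^\top\tilde C\big(\tilde C^\top\tilde C-\tilde C^\top v_2v_2^\top\tilde C\big)^{-1}\tilde C^\top v_1=O_p(1/m).
\]
By \eqref{eq:uperp}, $\|h\|u(x)-v_1\to0$ in probability.

\emph{Step 4: the quadratic inequality.}
Both $Y^\top v_1$ and $\sqrt n\,\bar X$ are standard Gaussian, with cross-covariance $(\|h\|/\sqrt n)I\to I$.
Since $Y$ is independent of $u(x)$, we obtain
\[
\|h\|\big(Y^\top u(x)-x\big)=\sqrt T\,\bar X-z+o_p(1).
\]
Also $W/\nu\to I$ and $dF_\delta\to\chi^2_{d,\delta}$ in probability.
The region is $\{z/\sqrt T:Q(z)\le0\}$, where
\[
Q(z)=d\,\|h\|^2\|u(x)\|^2\{\Gamma_T(x)-F_\delta\}
\]
is a polynomial of degree at most two in $z$.
We have shown that, for each fixed $z$,
\[
Q(z)-\big(\|\sqrt T\,\bar X-z\|^2-\chi^2_{d,\delta}\big)\to0\quad\text{in probability}.
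\]
A quadratic polynomial is determined linearly by its values at finitely many fixed points.
So this difference is $o_p(1)(1+\|z\|^2)$, uniformly over $z\in\R^d$.
Since $\sqrt T\,\bar X$ is tight, both inclusions hold with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
\emph{Parts 1 and 2.}
Fix a Gaussian problem with path law $\mathbb P$, and let $v$ be a unit eigenvector of $A$ for $\lambda$.
Keep the same noise and starting point in what follows.
Let $\mathbb P_0$ be the path law when $A$ is replaced by $A_0=A-\lambda vv^\top$.
For large $j$, let $\mathbb P_j$ be the law of the Gaussian problem with Hessian $A_j=A_0+j^{-2}vv^\top$ and minimizer $x_j=x^*+jv$.
Then $A_j(x-x_j)\to A_0(x-x^*)$ for every $x$.
By Scheff\'e's lemma, $\mathbb P_j\to\mathbb P_0$ in total variation.

Let $\mathcal U$ be the event that $x_j\in R$ for infinitely many $j$.
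On $\mathcal U$ the region is unbounded, and
\[
\mathbb P_0(\mathcal U)\ge\limsup_j\mathbb P_0(x_j\in R)=\limsup_j\mathbb P_j(x_j\in R).
\]
If $R$ is almost surely bounded, then $\mathbb P_0(\mathcal U)=0$, because $\mathbb P_0$ and $\mathbb P$ are equivalent.
This proves part 1.

Under the hypothesis of part 2, $\mathbb P_0(\mathcal U)\ge1-\delta$.
Under $\mathbb P_0$, the sequence $v^\top\Delta_t$ is a random walk with step variances $\sigma^2\gamma_t^2$.
Hence
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac{\lambda^2}{2\sigma^2}\sum_{t=t_0+1}^T\E_0(v^\top\Delta_{t-1})^2\le\mathcal I .
\]
Pinsker's inequality gives the first bound.
The data processing inequality gives $\mathbb P_0(\mathcal U)\log\{1/\mathbb P(\mathcal U)\}\le\mathcal I+\log2$, which yields the second.

\emph{Part 3.}
The proof of Theorem \ref{th:size} used Assumption \ref{as:fclt} only through \eqref{eq:fdd}, so we verify \eqref{eq:fdd}.
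In an eigenbasis of $A$ the coordinates of the path are independent.
Consider one coordinate, with eigenvalue $\lambda'\ge\lambda$, and take $f=e_l$ in \eqref{eq:adj}.
By \eqref{eq:inv},
\[
\lambda'q_t=\sum_{s=t+1}^Tp_{ts}\frac{e_l(s-1)}{\gamma_s},\qquad p_{ts}=\lambda'\gamma_s\prod_{k=t+1}^{s-1}(1-\gamma_k\lambda').
\]
The $p_{ts}$ are nonnegative, and for $t_0\le t<t'\le T$,
\[
1\ge\sum_{s=t+1}^{t'}p_{ts}\ge1-e^{-\lambda\gamma_T(t'-t)}.
\]
Now $\lambda\gamma_TT\ge\theta\lambda\tau\to\infty$.
So $\lambda'\gamma_tq_t$ is uniformly bounded, and at $t=\lfloor vT\rfloor$ it converges to $\bar e_l(v)$ for every $v$ interior to a cell.
Multiply \eqref{eq:adj} by $\lambda'/(\sigma\sqrt T)$.
The deterministic term is $O\{\|\Delta_{t_0}\|/(\sigma\gamma_T\sqrt T)\}=o(1)$.
The remaining terms, for $l=1,\dots,k$, are jointly Gaussian and centred.
By bounded convergence, their covariances tend to $\int\bar e_l\bar e_{l'}$.
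This is \eqref{eq:fdd}.
\end{proof}

\end{document}
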